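# Tight Limits on Approximately Optimal Hiding of Sensitive Itemsets

Claude

*Autonomous unpublished manuscript*

## Abstract

The owner of a transaction database can protect sensitive knowledge by deleting items until certain itemsets are no longer frequent. Harmless frequent itemsets may disappear as well, and Atallah, Bertino, Elmagarmid, Ibrahim and Verykios proved that minimizing their number is NP-hard.

This paper determines how well the harmless itemsets can be preserved in polynomial time. Fix a support threshold of $t\ge2$ transactions, and let the input list all $N$ frequent itemsets that contain no sensitive one. We give an algorithm that approximates the maximum number of preserved itemsets within a factor $(t+1)N^{1-1/t}$. We prove that a factor $N^{1-1/t-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even when all sensitive itemsets are pairs. It is also NP-hard to tell whether all $N$ itemsets can be preserved or at most $N^{1/2+\varepsilon}$ of them. Unless P = NP, the exponent $1/2$ is optimal for $t=2$. For every fixed $t\ge(5/\varepsilon)^3$, the bound $N^{1/2+\varepsilon}$ improves to $N^\varepsilon$.

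## 1 Introduction

Whoever receives a database also receives the association rules that can be mined from it. Some of these rules may be confidential. A standard remedy, called *sanitization*, deletes items from transactions until the itemsets behind those rules fall below the mining threshold. The released database is useful to the extent that the other frequent itemsets survive.

Atallah et al. [4] showed that optimal sanitization is NP-hard. Their theorem leaves open the possibility of nearly optimal algorithms. It also leaves open whether a sanitization without any loss can be found efficiently when one exists. Moreover, their reduction selects the itemsets to be preserved, whereas the problem that motivates it asks to preserve *all* frequent itemsets that contain no sensitive one. We call instances of the latter kind *complete*.

In this paper we find the exact exponent of approximability for complete instances at every fixed threshold. Let $N$ be the number of itemsets to be preserved, all of them listed in the input. Let $\mathrm{OPT}$ be the largest number that a sanitization can preserve. For every fixed threshold $t\ge2$ and every $\varepsilon\in(0,1/2)$, each row below gives two cases that are NP-hard to distinguish on complete instances whose sensitive itemsets are pairs.

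| Threshold | First case | Second case |
|---|---|---|
| $t\ge2$ | $\mathrm{OPT}=N$ | $\mathrm{OPT}\le N^{1/2+\varepsilon}$ |
| $t\ge2$ | $\mathrm{OPT}\ge(1-\varepsilon)N$ | $\mathrm{OPT}\le N^{1/t+\varepsilon}$ |
| $t\ge(5/\varepsilon)^3$ | $\mathrm{OPT}=N$ | $\mathrm{OPT}\le N^{\varepsilon}$ |

In the other direction, a polynomial-time algorithm preserves at least $\mathrm{OPT}^{1/t}/(t+1)$ itemsets on every complete instance, whatever the sizes of the sensitive itemsets. This matches the second row for every $t$. It matches the first row for $t=2$, the threshold used in [4]. At that threshold, even when nothing needs to be lost, an efficient algorithm can guarantee to save only about $\sqrt N$ itemsets, unless P = NP.

Section 2 discusses earlier work. Section 3 defines the problem and proves the hardness results. Section 4 presents the algorithm, and Section 5 lists what remains open.

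## 2 Related Work

The closest result is Theorem 2 of Atallah et al. [4], which states that exact optimization is NP-hard when individual items may be deleted. Its proof starts from Hitting Set with sets of size two, a problem that can be approximated within a factor of two. Our hard instances are special cases of their problem, and in them the optimal loss is either negligible or nearly total.

Menon and Sarkar [17] also minimize the number of lost non-sensitive itemsets. They relate this task to NP-hard problems and develop a two-phase heuristic. Menon, Sarkar and Mukherjee [18] use integer programming to minimize the number of modified transactions, and Gkoulalas-Divanis and Verykios [13] study hiding without side effects. Kagklis, Stavropoulos and Verykios [14] review and implement many such methods. In their terminology, a complete instance asks to preserve the *revised set of frequent itemsets*, and the loss is the number of *side effects*. To our knowledge, the approximability of this objective has not been determined before. Bernardini et al. [6] prove inapproximability for a different problem, in which strings are sanitized and the harm comes from spurious patterns.

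Our reductions start from the hardness of graph coloring due to Feige and Kilian [11], as derandomized by Zuckerman [20]. In their positive instances, a few independent sets cover all vertices. We need a few independent sets that cover *all small independent sets*, and Theorem 1 supplies this strengthening. Its proof uses graph products along expander walks [2], the small-bias set of [3], and the condensers of [5, 20]. The idea of composing a condenser with walks is Zuckerman's. What we add is a placement of many copies of the input graph that keeps the different walks nearly independent of one another.

Our databases use the familiar set systems formed by graphs of polynomials (see [19]) and derandomization by bounded independence [1]. The analysis of our algorithm combines the sunflower induction of Erdős and Rado [9] with the usual charging argument for greedy coverage [12].

## 3 Frequent Itemsets and Sanitization

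We first state two versions of the problem. The general version serves as a warm-up. The complete version requires a new hardness result for graphs, which we then transfer to databases.

### 3.1 The Problem

Let $J$ be a finite set of items. A *database* $D$ is a list of transactions $T_1,\dots,T_m\subseteq J$. An *itemset* is a nonempty subset of $J$, and its *support* is the number of transactions containing it. It is *frequent* if its support is at least the threshold $t$.

Let $B$ be a family of frequent itemsets, called *sensitive*. A *sanitization* is a database $T'_1,\dots,T'_m$, with $T'_i\subseteq T_i$, in which no member of $B$ is frequent. It *preserves* the itemsets that are frequent in it.

**PROBLEM 1** (Problem 3 of [4]): Given $J,D,t,B$ and an explicit list $A$ of frequent itemsets, find a sanitization that preserves as many members of $A$ as possible.

**PROBLEM 2** (complete instances): The same, where $A$ consists of all frequent itemsets that contain no member of $B$.

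We write $N=|A|$ and denote the optimal number of preserved members by $\mathrm{OPT}$. The quantity minimized in [4] is the *loss*, whose optimum is $N-\mathrm{OPT}$.

*Note:* In PROBLEM 2, the family $A$ is closed under taking nonempty subsets, and every itemset preserved by a sanitization belongs to $A$.

### 3.2 Approximate Sanitization Is NP-Hard

All reductions are deterministic and run in polynomial time. Parameters such as $t$, $K$ and $\varepsilon$ are constants, and input graphs are assumed to be sufficiently large in terms of them. We write $\chi(G)$ for the chromatic number of $G$ and $\alpha(G)$ for its independence number. Two published results are needed.

**COLORING GAP** (Feige and Kilian [11], Zuckerman [20]): For every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with $\chi(G)\le n^\eta$ from those with $\alpha(G)\le n^\eta$.

This is the gap produced in the proof of Theorem 1.2 of [20]. That proof bounds the fractional chromatic number, which is within a factor $1+\ln n$ of $\chi$ [16].

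**SOMEWHERE CONDENSERS** (Barak et al. [5], Zuckerman [20]; see also [15, Section 3.2]): For all $\beta,\delta\in(0,1/2)$ there are constants $d$ and $c\in(0,1]$ and an efficiently computable family of maps
$$(C_1,\dots,C_d):\{0,1\}^\nu\to(\{0,1\}^\mu)^d,\qquad \mu\ge c\nu,$$
with the following property. If the input has min-entropy at least $\delta\nu$, then the output is $2^{-\Omega(\nu)}$-close to a convex combination of distributions, each of which has a block of min-entropy at least $(1-\beta)\mu$.

We use the following consequence. For large $\nu$ and $W\subseteq\{0,1\}^\nu$,
$$|W|\ge2^{\delta\nu}\quad\Longrightarrow\quad \max_j|C_j(W)|\ge2^{(1-\beta)\mu-1}.\tag{1}$$
To see this, feed in the uniform distribution on $W$, and consider the event that block $j$ lies in $C_j(W)$ for all $j$. It has probability one under the output, and hence at least $1/2$ under the convex combination. The latter probability is at most $2^{-(1-\beta)\mu}\max_j|C_j(W)|$. Taking $|W|=\lceil2^{\delta\nu}\rceil$ in (1) also shows that $\mu\le\nu$ for large $\nu$.

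**Proposition 1.** *For every fixed $t\ge1$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}=N$ from $\mathrm{OPT}\le N^\varepsilon$ in PROBLEM 1.*

*Proof.* Take a graph $G$ from COLORING GAP with $\eta=\varepsilon/(t+2)$. Let $A$ consist of its single vertices and $B$ of its edges. Let $D$ consist of $m=t\lfloor n^\eta\rfloor$ copies of $V(G)$.

If $\chi(G)\le n^\eta$, devote $t$ transactions to each color class and empty the others. Nothing is lost. If $\alpha(G)\le n^\eta$, note that any $t$ transactions of a sanitization intersect in an independent set. Hence $\mathrm{OPT}\le m^tn^\eta\le n^\varepsilon$. □

The complete version of this instance would have to list and preserve every independent set of $G$. We will use databases in which only small itemsets are frequent, together with graphs whose small independent sets can all be preserved at once.

Call a graph *$(K,\rho)$-covered* if there is a random independent set $I$ such that $\Pr[X\subseteq I]\ge\rho$ for every independent set $X$ with $|X|\le K$.

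**Lemma 1.** *For every integer $K\ge1$ and every $\gamma\in(0,1)$, it is NP-hard to distinguish graphs on $n_1$ vertices that are $(K,n_1^{-\gamma})$-covered from those with $\alpha\le n_1^{5/6}$. One may assume that $n_1$ is a power of two.*

*Proof.* Fix an integer $g\ge\max(5,2K^3/\gamma)$, and put
$$\ell=g^2,\qquad f=4g+4\le\ell-1,\qquad \eta=\gamma/(4K).$$
Let $G_0$ be a graph on $n_0$ vertices from COLORING GAP with parameter $\eta$. Let $q$ be the power of two with $n_0\le q<2n_0$, and let $\Omega=\mathbb F_q^f$.

*Walks.* A *step* is specified by a pair $(x,y)\in\mathbb F_q^2$, and adds $y(1,x,\dots,x^{f-1})$ to a point of $\Omega$. A *walk* $w$ consists of a starting point and $\ell-1$ such pairs. Its successive positions are $w_1,\dots,w_\ell$. The number of walks is $n_1=q^{f+2(\ell-1)}$, so
$$q^{2\ell}\le n_1\le q^{3(\ell-1)}.\tag{2}$$

Let $M$ be the operator that averages a function on $\Omega$ over one step. The characters $z\mapsto(-1)^{\mathrm{Tr}\langle a,z\rangle}$, for $a\in\Omega$, form an orthogonal eigenbasis. The eigenvalue belonging to $a$ is the fraction of $x\in\mathbb F_q$ with $a_0+a_1x+\dots+a_{f-1}x^{f-1}=0$. Thus $M=U+E$, where $U$ is the orthogonal projection onto constant functions and $\|E\|\le f/q$.

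*Cells.* For each level $i=1,\dots,\ell$ in turn, we choose disjoint $n_0$-element subsets of $\Omega$, called the *cells* of level $i$.

Call distinct points $z,z'$ *linked at level $i$* if, for some $1\le j\le\min(g,i-1)$, some cell of level $i-j$ contains distinct points $v,v'$ such that $j$ steps lead from $v$ to $z$ and $j$ steps lead from $v'$ to $z'$. This relation is symmetric. Counting the choices of $j,v,v',z'$ shows that a point $z$ is linked to at most
$$g\cdot q^{2g}\cdot q\cdot q^{2g}<q^{4g+2}$$
others. As long as $q^{4g+3}$ points are unassigned at level $i$, we can therefore greedily form a new cell from $n_0$ pairwise unlinked points. At the end, less than a $1/q$ fraction of $\Omega$ lies in no cell of level $i$.

Two walks $w,w'$ *collide at level $i$* if $w_i$ and $w'_i$ are distinct points of one cell of that level. They cannot collide at both levels $i-j$ and $i$ with $1\le j\le g$, since $w_i$ and $w'_i$ would then be linked. As $\ell=g^2$, any two walks collide at no more than $g$ levels.

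*The graph.* Place a copy of $G_0$ on every cell. The vertices of the output graph $G_1$ are the walks. Two walks $w,w'$ are adjacent if, for some $i$, the points $w_i,w'_i$ lie in one cell of level $i$ and are adjacent in its copy of $G_0$. The construction takes polynomial time.

*Suppose that $\alpha(G_0)\le n_0^\eta$.* Let $W$ be independent in $G_1$, and let $S_i=\{w_i:w\in W\}$. The set $S_i$ meets each cell of level $i$ in an independent set. Its density in $\Omega$ is therefore at most
$$\sigma=n_0^{\eta-1}+1/q\le2n_0^{-3/4}.$$
Let $\Pi_i$ denote multiplication by the indicator function of $S_i$. Then $\|\Pi_{i+1}U\Pi_i\|\le\sigma$, and so
$$\|\Pi_{i+1}M\Pi_i\|\le\sigma+f/q\le q^{-1/2}.$$
With the normalized inner product, the fraction of walks having $w_i\in S_i$ for all $i$ is
$$\langle\mathbf 1,\Pi_\ell M\Pi_{\ell-1}\cdots M\Pi_1\mathbf 1\rangle\le q^{-(\ell-1)/2}.$$
By (2), $|W|\le n_1^{5/6}$.

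*Suppose that $\chi(G_0)\le n_0^\eta$.* Fix an optimal coloring of $G_0$. For every cell of every level, independently, choose an independent set of its copy as follows. With probability $1/2$, take a uniformly random color class. Otherwise, take a uniformly random nonempty independent set of size at most $K$. There are at most $n_0^K$ of these.

Let $I$ consist of the walks $w$ such that, at every level $i$, the point $w_i$ lies either in no cell or in the set chosen for its cell. Then $I$ is independent in $G_1$.

Let $X$ be an independent set of at most $K$ walks. Its *trace* on a cell $Q$ of level $i$ is $Q\cap\{w_i:w\in X\}$, an independent set of size at most $K$. We have $X\subseteq I$ exactly when every trace is contained in the set chosen for its cell. At most $K\ell$ traces are single points. At most $K^2g$ traces are larger, because each of them requires a collision. Consequently,
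$$\Pr[X\subseteq I]\ge(2n_0^\eta)^{-K\ell}(2n_0^K)^{-K^2g}\ge q^{-2\eta K\ell-2K^3g}\ge q^{-2\gamma\ell}\ge n_1^{-\gamma}.\qquad\square$$

**Theorem 1.** *For every integer $K\ge1$ and every $\eta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs that are $(K,n^{-\eta})$-covered from those with $\alpha\le n^\eta$.*

*Proof.* Take a condenser with $\delta=\eta$ and $\beta=1/24$, and let $d,c$ be its constants. Apply Lemma 1 with $\gamma=\eta c/(2d)$, and identify the vertex set of the resulting graph $G_1$ with $\{0,1\}^e$.

Put $\nu=\lceil e/c\rceil$, so that $e\le\mu\le\nu\le2e/c$. Let $h=\lfloor\mu/e\rfloor$. Then $he\ge\mu/2$ and $h\le2/c$. For $j\le d$ and $i\le h$, let $\pi_{j,i}(x)$ be the $i$-th block of $e$ bits in $C_j(x)$.

The graph $G$ has vertex set $\{0,1\}^\nu$, whose size $n=2^\nu$ is at least $n_1$ and polynomial in $n_1$. Join $x$ and $x'$ if some $\pi_{j,i}$ maps them to adjacent vertices of $G_1$. A set is independent in $G$ exactly when all its $dh$ images are independent in $G_1$.

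If $\alpha(G_1)\le2^{5e/6}$ and $W$ is independent in $G$, then for every $j$,
$$|C_j(W)|\le2^{\mu-he/6}\le2^{11\mu/12}<2^{23\mu/24-1}.$$
By (1), $|W|<n^\eta$.

If $G_1$ is $(K,n_1^{-\gamma})$-covered, draw $dh$ sets $I_{j,i}$ independently from its distribution. The set
$$I=\{x:\pi_{j,i}(x)\in I_{j,i}\text{ for all }j,i\}$$
is independent in $G$. It contains any given independent set of size at most $K$ with probability at least $n_1^{-\gamma dh}\ge n^{-\eta}$. □

We next pass from graphs to complete instances. Let $G$ be a graph and let $D$ be a database with $m$ transactions. Suppose that each item is *labeled* by a vertex of $G$, and that the following conditions hold for constants $K$ and $r\le t$:

- The items within any one transaction have distinct labels.
- Any $r$ transactions have at most $K$ items in common.

Call two items a *conflict* if their labels are adjacent. Let $B$ consist of the frequent conflicts, and consider the resulting instance of PROBLEM 2. Its family $A$ consists of the frequent itemsets whose labels form an independent set. Every frequent itemset has at most $K$ items, so $A$ can be listed in polynomial time.

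**Lemma 2.** *This instance has the following properties.*

1. *$\mathrm{OPT}\le m\,\alpha(G)^K+2^K(t|J|^2)^r$.*
2. *If $G$ is $(K,\rho)$-covered and $tN\exp(-\rho\lfloor L/t\rfloor)<1$, then some sanitization preserves every member of $A$ whose support in $D$ is at least $L$.*

*Proof.* In any sanitization, each conflict occurs in fewer than $t$ transactions, because it is either sensitive or already infrequent in $D$. Thus at most $t|J|^2$ sanitized transactions contain a conflict. Call these transactions *dirty*.

Every other sanitized transaction has at most $\alpha(G)$ items, and so contains at most $\alpha(G)^K$ itemsets of size at most $K$. A preserved itemset that occurs only in dirty transactions lies in the intersection of $r$ of them. Such an intersection has at most $2^K$ subsets. This proves part 1.

For part 2, let every transaction independently draw a set $I$ from the covering distribution and retain the items whose labels lie in $I$. No conflict survives in any transaction, so the result is a sanitization. Let $X\in A$ have support at least $L$, and take $t$ disjoint groups of $\lfloor L/t\rfloor$ transactions containing it. Each of these transactions retains $X$ with probability at least $\rho$. If $X$ is lost, then in some group no transaction retains it. This has probability at most $t\exp(-\rho\lfloor L/t\rfloor)$. A union bound over $X$ completes the proof. □

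Lemma 2 calls for databases with many frequent itemsets, few transactions and still fewer items. Most frequent itemsets should also have support well above $t$. The next lemma provides such databases for general thresholds.

**Lemma 3.** *Fix positive integers $a,b,k,r,t$ with $r\le t$ and $a<rb$, and put $K=r(bk+1)$. Given a large $n$, let $u$ be the least power of two with $u^a\ge n$. In time polynomial in $n$, one can construct a database with $n$ items and $m=u^{bk+1}$ transactions such that:*

1. *every itemset of size at most $k$ has support at least $u/2$;*
2. *any $r$ transactions have at most $K$ items in common;*
3. *at most $8u^{a(k+1)-t(b-1)}$ itemsets of size greater than $k$ have support at least $t$.*

*Proof.* Put $h=ak+1$ and $R=t(K+1)+2hk$. We include each item in each transaction with probability $u^{-b}$, making these $mn$ choices $R$-wise independently.

To do so, assign to the choices distinct elements of a field of characteristic two whose size lies in $[mn,2mn)$. Evaluate a uniformly random polynomial of degree less than $R$ at these elements. Include an item when the corresponding value belongs to a fixed subset of density $u^{-b}$. There are polynomially many outcomes, and the three properties can be tested in polynomial time. It suffices to show that some outcome has all of them.

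The support $Z$ of a fixed $k$-itemset is a sum of $m$ indicators. They are $2h$-wise independent and have mean $p=u^{-bk}$, so $\mathbb EZ=mp=u$. Expand $\mathbb E(Z-u)^{2h}$ in the centered indicators. A term vanishes unless each of its indices occurs at least twice. A remaining term with $j\le h$ distinct indices has absolute value at most $p^j$. Hence
$$\mathbb E(Z-u)^{2h}\le\sum_{j=1}^h j^{2h}(mp)^j=O(u^h),$$
and Markov's inequality gives $\Pr[Z<u/2]=O(u^{-h})$. There are at most $u^{ak}$ itemsets of size $k$, and every smaller itemset lies in one of them. So property 1 fails with probability $O(1/u)$.

Property 2 fails with probability at most
$$m^rn^{K+1}u^{-br(K+1)}\le u^Ku^{-(K+1)}=1/u.$$

For $1\le j\le K-k$, the expected number of $(k+j)$-itemsets with support at least $t$ is at most
$$n^{k+j}m^tu^{-bt(k+j)}\le u^{ak+t-j(tb-a)}.$$
Since $tb-a\ge1$, these bounds sum to at most $2u^{a(k+1)-t(b-1)}$. The total count exceeds four times this value with probability at most $1/4$. Under property 2, no itemset with more than $K$ items has support at least $t$. All three properties therefore hold with probability at least $3/4-O(1/u)>0$. □

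**Theorem 2.** *Fix $t\ge2$ and $\varepsilon\in(0,1/2)$. For instances of PROBLEM 2 with threshold $t$ in which every sensitive itemset has two items, it is NP-hard to distinguish:*

*(a) $\mathrm{OPT}=N$ from $\mathrm{OPT}\le N^{1/2+\varepsilon}$;*

*(b) $\mathrm{OPT}\ge(1-\varepsilon)N$ from $\mathrm{OPT}\le N^{1/t+\varepsilon}$;*

*(c) $\mathrm{OPT}=N$ from $\mathrm{OPT}\le N^\varepsilon$, provided that $t\ge(5/\varepsilon)^3$.*

*Proof.* Let $G$ be an $n$-vertex graph from Theorem 1, with parameters $K$ and $\eta$ specified below. Call $G$ *positive* if it is $(K,n^{-\eta})$-covered, and *negative* if $\alpha(G)\le n^\eta$.

In the positive case, the random independent set has expected size at least $n^{1-\eta}$. For every fixed $k$, it follows that
$$G\text{ has at least }(n^{1-\eta}/k)^k\ge n^{k(1-2\eta)}\text{ independent sets of size }k.\tag{3}$$

Let $\theta$ be the exponent to be proved, namely $1/2+\varepsilon$, $1/t+\varepsilon$ or $\varepsilon$. In each part we build an instance as in Lemma 2 and find a constant $\kappa>0$ such that:

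- if $G$ is positive, then $N\ge n^\kappa$ and $\mathrm{OPT}$ is as large as stated;
- if $G$ is negative, then $\mathrm{OPT}\le n^{\kappa\theta}$.

This suffices. The reduction computes $N$ and outputs the instance if $N\ge n^\kappa$. Otherwise $G$ is not positive, and the reduction outputs a fixed instance with $\mathrm{OPT}=1$ and $N$ large. One such instance consists of $t$ copies of a long transaction, with all its pairs sensitive.

*Part (a).* Choose $k\ge8$ with $k+2\le(2k-1)\theta$, and set $K=k$, $\eta=1/(2k)$ and $\kappa=2k-1$. Let $q$ be the power of two with $n\le q<2n$, and regard $V(G)$ as a subset of $\mathbb F_q$. The items are the pairs $(x,y)\in V(G)\times\mathbb F_q$, and $(x,y)$ has label $x$. For every polynomial $P$ over $\mathbb F_q$ of degree at most $k$, create the transaction
$$T_P=\{(x,P(x)):x\in V(G)\}.$$
Two transactions share at most $k$ items, so Lemma 2 applies with $r=2$. By interpolation, any $j\le k$ items with distinct labels have support $q^{k+1-j}\ge q$. In particular, every frequent itemset has support at least $q$.

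If $G$ is positive, then (3) gives $N\ge q^kn^{k-1}\ge n^\kappa$. Moreover, $N$ is polynomial in $n$, while $n^{-\eta}q\ge n^{1-\eta}$. Part 2 of Lemma 2, with $L=q$, gives $\mathrm{OPT}=N$. If $G$ is negative, then part 1 gives
$$\mathrm{OPT}\le(2n)^{k+1}n^{1/2}+O(n^8)\le n^{k+2}\le n^{\kappa\theta}.$$

*Parts (b) and (c).* Use the database of Lemma 3, with the vertices of $G$ as items, each labeled by itself. We will choose its parameters so that
$$\max\left\{\frac{bk+1}{ak},\ \frac{2r}{k}\right\}<\theta.\tag{4}$$
They determine $K=r(bk+1)$. We then take $\eta>0$ so small that $2k\eta<1/a$ and, with $\kappa=k(1-2\eta)$,
$$\max\left\{\frac{bk+1}{a}+K\eta,\ 2r\right\}<\kappa\theta.$$
Note that $n^{1/a}\le u<2n^{1/a}$. If $G$ is negative, Lemma 2 gives
$$\mathrm{OPT}=O\big(n^{(bk+1)/a+K\eta}+n^{2r}\big),$$
which is at most $n^{\kappa\theta}$ for large $n$.

Suppose that $G$ is positive. Every $k$-itemset is frequent, so (3) gives $N\ge n^\kappa$. Since $\eta<1/a$, part 2 of Lemma 2 applies with $L=u/2$. Some sanitization thus preserves every member of $A$ of size at most $k$, and
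$$N-\mathrm{OPT}\le8u^{a(k+1)-t(b-1)}.\tag{5}$$

For (b), take $r=t$, $k=2t^2$ and $a=t(b-1)-1$. Then $2r/k=1/t$, and $(bk+1)/(ak)$ tends to $1/t$ as $b$ grows. A sufficiently large constant $b$ therefore satisfies (4). The bound (5) becomes $8u^{ak-1}=O(n^{k-1/a})$. This is $o(N)$, because $2k\eta<1/a$.

For (c), take $a=r=\lceil3/\varepsilon\rceil$, $b=2$ and $k=a^2$. Both terms in (4) are smaller than $3/a\le\varepsilon$. Also,
$$t\ge(5/\varepsilon)^3\ge(a+1)^3>a(k+1).$$
Hence $r\le t$, and the bound (5) is at most $8/u<1$. Therefore $\mathrm{OPT}=N$. □

*Comment.* By part (a), the minimum loss cannot be approximated within any multiplicative factor in polynomial time, unless P = NP. The assumption $t\ge2$ is needed there. For $t=1$, a complete instance has zero loss exactly when the maximal members of $A$ can be assigned to distinct transactions containing them. This is a bipartite matching problem.

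## 4 Greedy Approach

We now give an algorithm for PROBLEM 2 that attains the exponent in Theorem 2(b). It rests on a simple observation. Up to $t-1$ transactions may be released unchanged, provided that no other released transaction contains a sensitive itemset.

### 4.1 Preliminary Definitions

**Definition 4.1 (Kernel.)** A kernel is a set $C\subseteq\{1,\dots,m\}$ with $|C|<t$. It indexes the transactions that will be left unchanged.

For each kernel, the algorithm maintains a set $U_C$ of *used* indices and a family $F_C\subseteq A$ of *secured* itemsets.

**Definition 4.2 (Move.)** A move is a pair $(P,Y)$. Here $P$ is a set of $t-|C|$ indices outside $C\cup U_C$, and $Y$ is a member of $A$ that is contained in $T_i$ for every $i\in C\cup P$.

**Definition 4.3 (Gain.)** The gain of a move $(P,Y)$ is the number of nonempty subsets of $Y$ that are not yet in $F_C$.

### 4.2 The Sanitization Algorithm

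The algorithm is shown in Figure 1.

```
1.  for every kernel C do
1a.   U_C = empty; F_C = empty
1b.   while some move has positive gain do
1ba.    choose a move (P,Y) of maximum gain
1bb.    set T'_i = Y for all i in P
1bc.    add P to U_C, and the nonempty subsets of Y to F_C
1c.   set T'_i = T_i for i in C
1d.   set T'_i = empty for i outside C and U_C
2.  output the database of a kernel with largest |F_C|
```

**Figure 1.** Greedy sanitization around a kernel.

Only transactions in the kernel can contain a sensitive itemset, so each database produced is a sanitization. Every secured itemset occurs in at least $t$ of its transactions. A member of $A$ has at most $N$ nonempty subsets, and at most $N$ moves are made for each kernel. The running time is therefore $m^{O(t)}$ times a polynomial in the input size.

As an illustration, take the example of [4], with transactions $abcd$, $abc$, $acd$, threshold $2$ and sensitive itemset $abc$. Counting single items, $N=10$. With kernel $\{1\}$, the first move is $(\{3\},acd)$, with gain $7$. The second can be $(\{2\},ab)$, with gain $2$. Only $bc$ is lost. This is optimal, since preserving both $ab$ and $bc$ would leave $abc$ in two transactions.

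### 4.3 Comparison with the Optimum

**Theorem 3.** *For every fixed $t\ge1$, the algorithm runs in polynomial time and preserves at least $\mathrm{OPT}^{1/t}/(t+1)$ itemsets on every instance of PROBLEM 2 with threshold $t$.*

*Proof.* Let $U_C$ and $F_C$ denote the final values of these sets, and let $s=\max_C|F_C|$. The output preserves at least $s$ itemsets. Every move made has positive gain, so $|U_C|\le(t-|C|)s$.

Fix an optimal sanitization $T^*_1,\dots,T^*_m$. For each itemset $X$ that it preserves, choose a set $S(X)$ of $t$ indices $i$ with $X\subseteq T_i^*$. Let $N_C$ count the preserved itemsets $X$ with $C\subseteq S(X)$. For each of them,
$$X\in F_C\qquad\text{or}\qquad S(X)\cap U_C\ne\emptyset.\tag{6}$$
Otherwise, $(S(X)\setminus C,X)$ would still be a move of positive gain.

We show by induction on $j=t-|C|$ that $N_C\le(j+1)!\,s^j$.

Let $j=1$. For $i\in U_C$, let $\mathcal X_i$ consist of the preserved itemsets $X\notin F_C$ with $S(X)=C\cup\{i\}$. Suppose that $\mathcal X_i$ is nonempty. All its members lie in
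$$Y_i=\bigcap_{h\in C\cup\{i\}}T_h^*.$$
The itemset $Y_i$ is preserved by the optimal sanitization, so it belongs to $A$, as the instance is complete. When the algorithm used index $i$, the move $(\{i\},Y_i)$ was available and had gain at least $|\mathcal X_i|$. The move actually chosen had at least that gain. The chosen gains sum to $|F_C|$, so $\sum_i|\mathcal X_i|\le s$. By (6), $N_C\le2s$.

For $j>1$, (6) and the induction hypothesis give
$$N_C\le s+\sum_{i\in U_C}N_{C\cup\{i\}}\le s+js\cdot j!\,s^{j-1}\le(j+1)!\,s^j.$$

Finally, $\mathrm{OPT}=N_\emptyset\le(t+1)!\,s^t\le((t+1)s)^t$. □

**Corollary 1.** *For every fixed $t\ge2$, PROBLEM 2 can be approximated in polynomial time within a factor $(t+1)N^{1-1/t}$. Unless P = NP, no polynomial-time algorithm achieves a factor $N^{1-1/t-\varepsilon}$ for any $\varepsilon>0$, even when all sensitive itemsets are pairs.*

*Proof.* The upper bound follows from Theorem 3 and $\mathrm{OPT}\le N$. For the lower bound we may assume $\varepsilon<1/2$. On large instances, an algorithm with the stated factor would separate the two cases of Theorem 2(b), applied with $\varepsilon/2$. □

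## 5 Concluding Remarks

At every fixed threshold $t\ge2$, the exponent of approximability of complete instances is $1-1/t$, unless P = NP. For $t=2$, it remains the same when a sanitization without loss is promised.

For $t\ge3$, we have not determined the exponent under that exact promise. Theorem 3 preserves $\Omega(N^{1/t})$ itemsets. Parts (a) and (c) of Theorem 2 show that the best achievable exponent of $N$ is at most $1/2$ and is $O(t^{-1/3})$, unless P = NP. It would also be useful to study the case in which $A$ is too large to list, since our algorithm takes time polynomial in $N$.

Theorem 1 has a consequence outside data mining. Covering all $K$-vertex cliques of a graph by as few cliques as possible is known to be NP-hard [8]. The case $K=2$ is Edge Clique Cover [7, 10]. The complement of a $(K,n^{-\eta})$-covered graph has at least $n^{K-2K\eta}$ such cliques by (3), and $O(n^\eta\log n)$ random cliques cover them all with positive probability. A graph with that many $K$-vertex cliques and clique number at most $n^\eta$ needs at least $n^{K-3K\eta}$ cliques. Since the $K$-vertex cliques can be counted in polynomial time, this covering problem is NP-hard to approximate within $n^{K-\varepsilon}$ for every fixed $K$ and $\varepsilon>0$.
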